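\documentclass[english]{amsart}
\usepackage{babel}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\RT}{\mathcal{R}_T}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dist}{\operatorname{dist}}
\setlist[enumerate]{label={\rm(\roman*)}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title[Equations with dense reachable set]{Hamilton-Jacobi equations and scalar conservation laws with dense reachable set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether a nonlinear Hamilton-Jacobi equation $\partial_t u+H(\nabla_x u)=0$ can be driven uniformly close to every Lipschitz target, at a prescribed time, by the choice of the initial condition alone. For convex $H$ this is impossible. We prove that it is possible, in any dimension, if $H$ is uniformly continuous, bounded below, and $\liminf_{r\to\infty}H(re)/r=0$ in each direction $e$. In particular, the reachable set for $H(p)=|p|^\alpha/\alpha$, $\alpha>0$, is dense exactly when $\alpha<1$, and in this case we find the sharp order of the Lipschitz constant needed for a given accuracy. For uniformly continuous Hamiltonians bounded below which are radial or one-dimensional, density holds if and only if the convex envelope of $H$ is constant. The same criterion decides density in $L^1_{\rm loc}$ for one-dimensional conservation laws whose flux is, in addition, locally absolutely continuous, nowhere affine, and attains its minimum.
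\end{abstract}

\thanks{AMS 2020 MSC: 35F21, 35L65, 49L25, 93B05}
\maketitle

\section{Introduction}

Let $N\geq1$ and let $H:\R^N\to\R$ be continuous. For every $u_0\in\Lip(\R^N)$, the problem
\begin{equation}\label{HJ}
\left\{
\begin{array}{ll}
\partial_t u+H(\nabla_x u)=0 & \text{in } (0,\infty)\times\R^N,\\[2pt]
u(0,\cdot)=u_0 & \text{in } \R^N
\end{array}\right.
\end{equation}
has a unique Lipschitz viscosity solution \cite{Barles,CL}, which we denote by $u(t,\cdot)=S_tu_0$. Given $T>0$, this paper is concerned with the \emph{reachable set}
$$
\RT:=\{S_Tu_0\ :\ u_0\in\Lip(\R^N)\}.
$$

For convex Hamiltonians this set is well understood. Its elements are the fixed points of the backward-forward resolution of \eqref{HJ}, see \cite{BCJS,CP,EZ1}, and \cite{CCH,CPS} for Hamiltonians depending on $x$. Esteve-Yag\"ue and Zuazua \cite{EZ2} characterized $\RT$ for an arbitrary convex $H$, and examined in detail the family
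\begin{equation}\label{power}
H(p)=\frac{|p|^\alpha}{\alpha},
\end{equation}
with $\alpha\geq1$. They showed that reachable functions obey semiconcavity estimates if $\alpha>1$, whereas for $\alpha=1$ the only constraint is that the sublevel sets be unions of closed balls of radius $T$. In all these cases $\RT$ is a proper subset of $\Lip(\R^N)$, closed under uniform convergence. Some targets therefore cannot even be approached, however large the initial condition is allowed to be.

The constraint is much weaker at $\alpha=1$ than for $\alpha>1$, and one may wonder what remains of it for $0<\alpha<1$, where $H$ is no longer convex. More generally: \emph{can the reachable set of a nonlinear equation \eqref{HJ} be dense?}

\begin{definition}
We say that $\RT$ is \emph{dense} if for all $w\in\Lip(\R^N)$ and $\eta>0$ there exists $u_0\in\Lip(\R^N)$ such that $|S_Tu_0-w|\leq\eta$ in $\R^N$.
\end{definition}

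This is approximate controllability, the control being the initial condition. It is a familiar property of heat equations, including semilinear ones \cite{FPZ}. For first-order nonlinear equations, the literature we know deals with exact reachability, as in the works above and in \cite{ADM} for a class of non-convex conservation laws, or with the compactness of $S_T$ on bounded sets of data \cite{ACN}. We are not aware of an earlier example of a non-affine $H$ with dense reachable set.

\subsection{Density of the reachable set}

Our main result gives a condition on the growth of $H$ which ensures density. The shape of $H$ on bounded sets plays no role.

\begin{theorem}\label{thm:density}
Let $H:\R^N\to\R$ be uniformly continuous and bounded below, and assume that
\begin{equation}\label{slow}
\liminf_{r\to+\infty}\frac{H(re)}{r}=0\qquad\text{for every unit vector } e\in\R^N.
\end{equation}
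Then $\RT$ is dense for every $T>0$.
\end{theorem}

The theorem applies to \eqref{power} with $0<\alpha<1$, to $\log(1+|p|^2)$, to every bounded uniformly continuous Hamiltonian, and also to some Hamiltonians which are not sublinear, such as $|p|\sin^2\log(1+|p|)$. Changing $u$ into $-u$ gives the corresponding statement for Hamiltonians bounded above.

The initial conditions that we construct contain a fine array of tall parallel walls. While the walls stand, the valleys between them evolve almost independently, according to an equation in one variable less. The heights are adjusted so that all the walls disappear at about time $T$, and we conclude by induction on the dimension.

The closest earlier work that we know is by Bertsch, Smarrazzo, Terracina and Tesei \cite{BSTT}. For $N=1$ and $H$ bounded and Lipschitz, they show that a jump of $u_0$ survives for a positive time, and use its barrier effect to prove uniqueness of discontinuous solutions. Our walls are Lipschitz counterparts of those jumps. Here they have to be built in several dimensions and for unbounded $H$, and their lifetime has to be prescribed.

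The next result gives two restrictions in the opposite direction.

\begin{theorem}\label{thm:obstruction}
Let $H:\R^N\to\R$ be continuous and $T>0$.
\begin{enumerate}
\item Assume that $H(p)\geq\max\{b_1\cdot p,\,b_2\cdot p\}-C$ for all $p$, where $b:=b_2-b_1\neq0$. Then, for every $u_T\in\RT$ and every closed ball $B$,
\begin{equation}\label{obstruction}
\min_{\partial B\,\cup\,(B+Tb)}u_T\ \leq\ \min_Bu_T+T\,(H(0)+C).
\end{equation}
In particular, $\RT$ is not dense, not even for locally uniform convergence.
\item If $H$ is not constant and attains its minimum, then $\RT\neq\Lip(\R^N)$.
\end{enumerate}
\end{theorem}

For one-dimensional and for radial Hamiltonians, Theorems \ref{thm:density} and \ref{thm:obstruction} combine into a criterion in terms of the convex envelope $H^{**}$.

\begin{corollary}\label{cor:criterion}
Let $T>0$, and let $H$ be uniformly continuous and bounded below by an affine function. Assume that $N=1$, or that $H(p)=h(\|p\|)$ for some norm $\|\cdot\|$ in $\R^N$. Then $\RT$ is dense if and only if $H^{**}$ is affine.
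\end{corollary}

\begin{remark}
\begin{enumerate}
\item By Theorems \ref{thm:density} and \ref{thm:obstruction}, the reachable set of \eqref{power}, $\alpha>0$, is dense if and only if $\alpha<1$. In that case it is not closed. Hence no condition which is stable under uniform convergence can characterize it, and this rules out the backward-forward criterion.
\item Uniform continuity cannot be replaced by continuity in Theorem \ref{thm:density} or in Corollary \ref{cor:criterion}. A counterexample is $H(p)=p^2\sin^2p$, see Remark \ref{rmk:example}.
\end{enumerate}
\end{remark}

\subsection{Cost of the approximation}

The initial conditions needed to approach an unreachable target become steeper as the tolerance decreases. To quantify this, we set
$$
E_T(M):=\sup_{\Lip(w)\leq1}\ \inf_{\Lip(u_0)\leq M}\ \|S_Tu_0-w\|_\infty ,
$$
where $\Lip(\cdot)$ denotes the Lipschitz constant.

\begin{theorem}\label{thm:cost}
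Let $H(p)=h(|p|)$, where $h:[0,\infty)\to[0,\infty)$ is continuous, concave, not identically zero, and $h(0)=0$. There is a constant $C_N$, depending only on $N$, such that
$$
\frac12\,\frac{T\,h(M)}{M}\ \leq\ E_T(M)\ \leq\ C_N\,\frac{T\,h(M)}{M}\qquad\forall T>0,\quad\forall M\geq C_N .
$$
\end{theorem}

For \eqref{power} with $0<\alpha<1$, the Lipschitz constant needed to approach all $1$-Lipschitz targets with a small error $\eta$ is thus of the exact order $(T/\eta)^{1/(1-\alpha)}$. The length $Th(M)/M$ takes the place of the radius $T$ in the interior ball condition of \cite{EZ2}. It equals $T$ when $\alpha=1$, and it tends to zero as $M\to\infty$ when $\alpha<1$.

\subsection{Density for scalar conservation laws}

When $N=1$, the function $v=\partial_xu$ is the entropy solution of
\begin{equation}\label{SCL}
\partial_tv+\partial_x[H(v)]=0\qquad\text{in }(0,\infty)\times\R
\end{equation}
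with initial condition $u_0'$. We refer to \cite{KR} for locally Lipschitz fluxes. The correspondence extends to uniformly continuous fluxes by approximation, see \cite{BK} for the well-posedness of \eqref{SCL} in that setting. The set of entropy solutions at time $T$ with data in $L^\infty(\R)$ is then
$$
\RT^{SCL}=\{u_T'\ :\ u_T\in\RT\}.
$$
Theorem \ref{thm:density} only yields density of this set in the sense of distributions. For nowhere affine fluxes we obtain it in the strong topology.

\begin{theorem}\label{thm:SCL}
Let $T>0$, and let $H:\R\to\R$ be uniformly continuous and locally absolutely continuous. Assume that $H$ attains its minimum and is not affine on any interval. Then $\RT^{SCL}$ is dense in $L^1_{\rm loc}(\R)$ if and only if $H^{**}$ is constant.
\end{theorem}

Density holds, for instance, for $|v|^\alpha/\alpha$ with $0<\alpha<1$, for $\sin v$, and for the Buckley-Leverett flux $v^2/(v^2+(1-v)^2)$ regarded as a function on $\R$. It is essential that no common bound is imposed on the data, since for such fluxes the image of a bounded subset of $L^\infty$ is relatively compact in $L^1_{\rm loc}$, by compensated compactness \cite{Tartar}. In fact, we use this regularizing effect in the proof, to remove the oscillations left behind by the walls.

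\medskip

Section \ref{sec:HJ} contains the proofs for Hamilton-Jacobi equations. After two preliminary lemmas in subsection \ref{subsec:prelim}, we prove Theorem \ref{thm:density} in subsection \ref{subsec:density}, Theorem \ref{thm:obstruction} and Corollary \ref{cor:criterion} in subsection \ref{subsec:obstruction}, and Theorem \ref{thm:cost} in subsection \ref{subsec:cost}. Theorem \ref{thm:SCL} is proved in section \ref{sec:SCL}, and section \ref{sec:conclusions} lists the cases that remain open.

\section{Hamilton-Jacobi equations}\label{sec:HJ}

Several Hamiltonians will appear at once. By a \emph{solution for $H$} we mean a Lipschitz viscosity solution of $\partial_tu+H(\nabla_xu)=0$, and we write $S_t^H$ when $H$ has to be specified.

\subsection{Preliminaries}\label{subsec:prelim}

We use the stability of viscosity solutions and the following standard facts (see \cite{Barles,CL}).

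\begin{enumerate}[label={\rm(P\arabic*)}]
\item A Lipschitz subsolution and a Lipschitz supersolution in a cylinder $(t_0,t_1)\times\Omega$ are ordered if they are ordered on its parabolic boundary. If $\Omega=\R^N$ and $H$ is Lipschitz, the supersolution may be merely lower semicontinuous, provided the difference is bounded. For continuous solutions, the viscosity inequalities also hold at extrema relative to $(t_0,t_1]\times\Omega$.
\item We have $\Lip(S_tf)\leq\Lip(f)$ and
$$
\|S_t^Hf-S_t^Gg\|_\infty\leq\|f-g\|_\infty+t\max_{|p|\leq\Lip(f)}|H(p)-G(p)|.
$$
If $H(p)\geq G(p)$ for $|p|\leq\Lip(f)$, then $S^H_tf\leq S^G_tf$. In particular, solutions are nonincreasing in time when $H\geq0$.
\item If $H$ is $c$-Lipschitz and $f\leq g$ in $\overline{B(x,ct)}$, then $S_tf(x)\leq S_tg(x)$.
\item If $H$ is $c$-Lipschitz, then $|S_t(f+g)-S_tf-g|\leq ct\Lip(g)$. If $H$ is constant along the direction $e$ and $g$ depends only on $x\cdot e$, then $S_t(f+g)=S_tf+g$.
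\end{enumerate}
Property (P4) follows from (P1) when $g\in C^1$, and by mollification in general.

Adding an affine function to $H$ changes the solution at time $T$ by a translation and a constant, and so does not change $\RT$. Replacing $H$ by $H(p_0+\cdot)$ subtracts $p_0\cdot x$ from the elements of $\RT$. Neither operation affects density.

For a unit vector $e$, we define
$$
H_e^-(p):=\inf_{s\in\R}H(p+se),\qquad H_e^+(p):=\sup_{s\in\R}H(p+se).
$$
When they are finite, these functions are constant along $e$, and they are $c$-Lipschitz if $H$ is. The first lemma says that $H_e^-$ governs narrow valleys orthogonal to $e$. The point of statement (ii) is that it is uniform with respect to the Lipschitz constant of $u$.

\begin{lemma}\label{lem:valley}
Let $H$ be Lipschitz and bounded below, and let $z$ be a solution for $H_e^-$.
\begin{enumerate}
\item If $u$ is a solution for $H$ and $u(0,\cdot)=z(0,\cdot)$ on a hyperplane $\Pi$ orthogonal to $e$, then $u\leq z$ on $[0,T]\times\Pi$.
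\item For every $\eta>0$ there exists $\eps_0=\eps_0(H,e,z,T,\eta)>0$ with the following property. Let $0<\eps\leq\eps_0$, $a\in\R$, and let $u$ be a solution for $H$ such that
$$
u\geq z\qquad\text{on }\{0\}\times\R^N\text{ and on }[0,T]\times\{x\cdot e\in a+\eps\Z\}.
$$
Then $u\geq z-\eta$ in $[0,T]\times\R^N$.
\end{enumerate}
If $H$ is Lipschitz and bounded above, the same holds with $H_e^+$ in place of $H^-_e$, with the inequalities between $u$ and $z$ reversed, and with conclusion $u\leq z+\eta$ in {\rm(ii)}.
\end{lemma}

\begin{proof}
(i) We have $u(0,\cdot)\leq z(0,\cdot)+C\dist(\cdot,\Pi)$ for some $C$. Since $H\geq H_e^-$, properties (P2) and (P4) give $u(t,\cdot)\leq z(t,\cdot)+C\dist(\cdot,\Pi)$.

(ii) We use half-relaxed limits \cite{Barles} and a perturbed test function \cite{Evans}. If the statement is false, there exist $\eps_n\to0$, solutions $u_n$ satisfying the hypothesis with $\eps=\eps_n$, and points $(t_n,x_n)\in[0,T]\times\R^N$ at which $u_n<z-\eta$. By (P2),
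$$
u_n(t,\cdot)\geq S^H_tz(0,\cdot)\geq z(t,\cdot)-Ct,
$$
with $C$ independent of $n$. Set $z_n(t,x):=z(t,x_n+x)-z(0,x_n)$, and replace $u_n$ by $u_n(t,x_n+x)-z(0,x_n)$. Along a subsequence, $t_n\to\bar t$ and $z_n$ converges locally uniformly to a solution $\tilde z$ for $H_e^-$. The function
$$
\underline u(t,x):=\liminf_{n\to\infty,\ (s,y)\to(t,x),\ s\in[0,T]}u_n(s,y)\in(-\infty,+\infty]
$$
satisfies $\underline u\geq\tilde z-Ct$ and $\underline u(\bar t,0)\leq\tilde z(\bar t,0)-\eta$. We claim that $m:=\min\{\underline u,\tilde z\}$ is a supersolution for $H_e^-$ in $(0,T]\times\R^N$. Since $\tilde z-Ct\leq m\leq\tilde z$, comparison then gives $m\geq\tilde z$, a contradiction.

Let $\phi$ be smooth and let $m-\phi$ have a strict local minimum at $(t_0,x_0)$, $t_0>0$. If $m=\tilde z$ at this point, then $\tilde z-\phi$ has a local minimum there, and the required inequality holds. Otherwise $\underline u(t_0,x_0)<\tilde z(t_0,x_0)$, and $(t_0,x_0)$ is the only minimum point of $\underline u-\phi$ in a compact neighbourhood $K$, relative to $(0,T]\times\R^N$.

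Along a subsequence, choose $(s_n,y_n)\to(t_0,x_0)$ with $u_n(s_n,y_n)\to\underline u(t_0,x_0)$. The point $y_n$ lies in a slab
$$
\Sigma_n=\{a_n\leq x\cdot e\leq a_n+\eps_n\}
$$
on whose faces $u_n\geq z_n$. Fix $\sigma\in\R$ and minimize
$$
u_n(t,x)-\phi(t,x)-\sigma\,(x\cdot e-a_n)\qquad\text{over }(t,x)\in K,\ x\in\Sigma_n .
$$
The last term is $O(\eps_n)$. Therefore the minimum points converge to $(t_0,x_0)$, and the values of $u_n$ at these points converge to $\underline u(t_0,x_0)<\tilde z(t_0,x_0)$. For large $n$ they are thus interior to $K$ and do not lie on the faces of $\Sigma_n$. Using the equation for $u_n$ and letting $n\to\infty$, we get
$$
\partial_t\phi+H(\nabla_x\phi+\sigma e)\geq0\qquad\text{at }(t_0,x_0).
$$
The claim follows by taking the infimum in $\sigma$.

The last assertion is obtained by considering $-u$ and the Hamiltonian $-H(-p)$.
\end{proof}

The second lemma provides arbitrarily thin walls with a prescribed height at time $T$. This is where \eqref{slow} is used.

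\begin{lemma}\label{lem:walls}
Let $h:\R\to[0,\infty)$ be uniformly continuous, with $h(0)=0$ and $\liminf h(s)/|s|=0$ both as $s\to+\infty$ and as $s\to-\infty$. For all $T,\eps,K>0$ there exists $A>0$ such that the solution $W$ for $h$ with $W(0,y)=A\dist(y,\eps\Z)$ satisfies $\max W(T,\cdot)=K$. Moreover, $W\geq0$, $W=0$ on $[0,T]\times\eps\Z$, and there is $a\in\R$ such that $W\geq K$ on $[0,T]\times(a+\eps\Z)$.
\end{lemma}

\begin{proof}
The last sentence follows from the rest, because $W$ is nonnegative, $\eps$-periodic and nonincreasing in time. By the scaling $\eps W(t/\eps,y/\eps)$ we may take $\eps=1$. Put $\psi:=\dist(\cdot,\Z)$. The function $A\mapsto\max S_T(A\psi)$ is continuous and vanishes at $0$, so it suffices to show that it is unbounded. By (P2), this is unaffected by a bounded change of $h$. Replacing $h$ by an inf-convolution, we may assume that it is $c$-Lipschitz.

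Let $t_0:=1/(16c)$ and $\psi_\delta:=(\psi-\delta)_+$. We claim that, given $0\leq\delta<\delta'\leq1/8$ and $A'>0$, there exists $A>0$ with
\begin{equation}\label{step}
S_{t_0}(A\psi_\delta)\geq A'\psi_{\delta'} .
\end{equation}
Choose $s_\pm\geq A'$ such that $t_0h(\pm s_\pm)\leq(\delta'-\delta)s_\pm$, and let $A:=\max\{s_+,s_-,16A'\}$. On $[-\frac1{16},\frac5{16}]$ we have $A\psi_\delta(y)\geq s_+(y-\delta)$. By (P3),
$$
S_{t_0}(A\psi_\delta)(y)\geq s_+(y-\delta)-t_0h(s_+)\geq s_+(y-\delta')\qquad\forall y\in[0,\tfrac14].
$$
The left-hand side is also nonnegative, so \eqref{step} holds on $[0,\frac14]$. The same argument with $s_-$ applies on $[-\frac14,0]$. If $\psi(y)\geq\frac14$, then $A\psi_\delta\geq A/16\geq A'$ on $[y-\frac1{16},y+\frac1{16}]$, and (P3) gives \eqref{step} at $y$. By periodicity, the claim is proved.

Now take an integer $k$ with $kt_0\geq T$, and apply \eqref{step} $k$ times, with $\delta=(i-1)/(8k)$ and $\delta'=i/(8k)$ for $i=k,\dots,1$. For each $A'$ we obtain an $A$ such that $S_T(A\psi)\geq S_{kt_0}(A\psi)\geq A'\psi_{1/8}$.
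\end{proof}

\subsection{Proof of Theorem \ref{thm:density}}\label{subsec:density}

We begin with bounded Hamiltonians. In this case the crests of the walls evolve according to $H_e^+$ and the valleys according to $H_e^-$. Both have to be steered to the target, and the crests have to stay above the valleys. For this reason the induction is carried out for ordered families.

\begin{lemma}\label{lem:bounded}
Let $H_1,\dots,H_m:\R^N\to\R$ be bounded and Lipschitz, $w\in\Lip(\R^N)$ and $\eta>0$. There exist solutions $u_j$ for $H_j$ such that $|u_j(T,\cdot)-w|\leq\eta$ for all $j$, and
$$
u_i\leq u_j\quad\text{in }[0,T]\times\R^N\qquad\text{whenever } i<j\text{ and }H_i\leq H_j .
$$
\end{lemma}

\begin{proof}
We argue by induction on $k\in\{0,\dots,N\}$, for all finite families which depend only on $p_1,\dots,p_k$. If $k=0$, the $H_j$ are constants and we take $u_j=w+(T-t)H_j$.

Let $k\geq1$, let $e$ be the $k$-th coordinate vector and set $\delta:=\eta/(m+2)$. We apply the induction hypothesis, with tolerance $\delta$, to the family
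$$
(H_1)_e^-,\dots,(H_m)_e^-,\ (H_1)_e^+,\dots,(H_m)_e^+ .
$$
This gives solutions $z_j^\pm$ for $(H_j)^\pm_e$ with $|z_j^\pm(T,\cdot)-w|\leq\delta$ and $z_j^-\leq z_j^+$. Moreover, $z_i^-\leq z_j^-$ and $z_i^+\leq z_j^+$ if $i<j$ and $H_i\leq H_j$. Since the Hamiltonians are bounded, so is $z_j^+-z_j^-$ in $[0,T]\times\R^N$.

Fix $1$-periodic Lipschitz functions $\chi_j:\R\to[0,1]$ such that $\chi_j(0)=0$, $\chi_j(\frac12)=1$, and $\chi_j=1$ on $\{\chi_i>0\}$ whenever $i<j$. Let $u_j$ be the solution for $H_j$ with the Lipschitz initial condition
$$
z_j^-(0,x)+\chi_j(x_k/\eps)\,\big(z_j^+(0,x)-z_j^-(0,x)\big).
$$
By Lemma \ref{lem:valley}(i),
\begin{equation}\label{planes}
u_j\leq z_j^-\ \text{ where }\chi_j(x_k/\eps)=0,\qquad u_j\geq z_j^+\ \text{ where }\chi_j(x_k/\eps)=1 .
\end{equation}
In particular, $u_j\leq z_j^+$ when $x_k\in\eps\Z$, and $u_j\geq z_j^-$ when $x_k\in\frac\eps2+\eps\Z$. Both inequalities also hold at $t=0$. Hence, for $\eps$ small, Lemma \ref{lem:valley}(ii) yields
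\begin{equation}\label{sandwich}
z_j^--\delta\leq u_j\leq z_j^++\delta\qquad\text{in }[0,T]\times\R^N,\quad j=1,\dots,m,
\end{equation}
and so $|u_j(T,\cdot)-w|\leq2\delta$.

Let $i<j$ and $H_i\leq H_j$. At each point, either $\chi_i(x_k/\eps)=0$ or $\chi_j(x_k/\eps)=1$. By \eqref{planes} and \eqref{sandwich} we have, respectively,
$$
u_i\leq z_i^-\leq z_j^-\leq u_j+\delta\qquad\text{or}\qquad u_i\leq z_i^++\delta\leq z_j^++\delta\leq u_j+\delta .
$$
The solutions $u_j+j\delta$ therefore have the required properties.
\end{proof}

When $H$ is unbounded we do not follow the crests. Instead, we orient the walls so that, once their height is of order one, they are destroyed in a very short time.

\begin{proof}[Proof of Theorem \ref{thm:density}]
\emph{Step 1: reductions.} By (P2), density is preserved under uniform limits of Hamiltonians. Being uniformly continuous, $H$ is a uniform limit of Lipschitz functions, so we may assume that it is $c$-Lipschitz, with $c>0$. Next, $\max\{H,H(p_0)\}$ is uniformly close to $H$ if $H(p_0)$ is close to $\inf H$, so we may assume that the infimum is attained. After a translation in $p$ and the addition of a constant, we have
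\begin{equation}\label{normal}
H\geq0=H(0).
\end{equation}
Each of these operations changes $H$ by a bounded function, and so preserves \eqref{slow}.

We now argue by induction on $k\in\{0,\dots,N\}$, for Lipschitz Hamiltonians satisfying \eqref{slow} and \eqref{normal} which depend only on the orthogonal projection of $p$ onto a $k$-dimensional subspace $E$. If $H$ is bounded, and in particular if $k=0$, we apply Lemma \ref{lem:bounded} with $m=1$. Assume then that $H$ is unbounded, and fix $w\in\Lip(\R^N)$ and $\eta>0$.

\smallskip
\emph{Step 2: the valleys.} Take $p_n\in E\setminus\{0\}$ with $H(p_n)\to\infty$, and set $e_n:=p_n/|p_n|$. The functions $H^-_{e_n}$ are $c$-Lipschitz and lie between $0$ and $H$. Along a subsequence, $e_n\to e_\infty\in E$ and $H^-_{e_n}\to G$ locally uniformly. Since $0\leq G\leq H$, the function $G$ satisfies \eqref{slow} and \eqref{normal}. It is constant along $E^\perp$ and along $e_\infty$. By the induction hypothesis, there exists $z_0\in\Lip(\R^N)$ with $|S_T^Gz_0-w|\leq\eta/2$.

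Let $L>0$ be a Lipschitz constant for both $z_0$ and $w$, and put
$$
\tau:=\frac{\eta}{cL},\qquad\Lambda:=\frac{3cLT}{\tau}.
$$
By (P2), we can fix $n$ so large that, with $e:=e_n$ and $z(t,\cdot):=S_t^{H_e^-}z_0$,
\begin{equation}\label{choice}
|z(T,\cdot)-w|\leq\eta\qquad\text{and}\qquad H(p_n)\geq\Lambda+cL .
\end{equation}
Since $0\leq H^-_e(p)\leq c|p|$, we also have $z_0-cLt\leq z(t,\cdot)\leq z_0$.

\smallskip
\emph{Step 3: the walls.} Let $\eps:=\min\{\eps_0,\eta/|p_n|\}$, where $\eps_0$ is given by Lemma \ref{lem:valley}(ii). Let $W$ and $a$ be given by Lemma \ref{lem:walls} for $h(s):=H(se)$ and $K:=cLT$. Let $u$ be the solution for $H$ with
$$
u(0,x)=z_0(x)+W(0,x\cdot e).
$$
As $W(t,x\cdot e)$ is a solution for $H$, property (P4) gives
\begin{equation}\label{rough}
|u(t,x)-W(t,x\cdot e)-z_0(x)|\leq cLT\qquad\text{in }[0,T]\times\R^N .
\end{equation}
It follows that $u\geq z_0\geq z$ on $[0,T]\times\{x\cdot e\in a+\eps\Z\}$. Both parts of Lemma \ref{lem:valley} thus apply, and together with \eqref{choice} they give
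\begin{equation}\label{atT}
u(T,\cdot)\geq w-2\eta\quad\text{in }\R^N,\qquad u(T,\cdot)\leq w+\eta\quad\text{on }\{x\cdot e\in\eps\Z\}.
\end{equation}
From \eqref{rough} we also obtain
\begin{equation}\label{height}
u(T,\cdot)\leq z_0+2cLT\leq z(T,\cdot)+3cLT\leq w+\eta+\Lambda\tau\qquad\text{in }\R^N.
\end{equation}

\smallskip
\emph{Step 4: collapse of the walls.} For $j\in\Z$, consider in $[T,T+\tau]\times\{j\eps\leq x\cdot e\leq(j+1)\eps\}$ the function
$$
\overline u(t,x):=w(x)+\eta+\Lambda\,(T+\tau-t)+|p_n|\,(x\cdot e-j\eps).
$$
Its subdifferentials are of the form $(-\Lambda,\,p_n+q)$ with $|q|\leq L$, and $H(p_n+q)\geq\Lambda$ by \eqref{choice}. Hence $\overline u$ is a supersolution. It is above $u$ at time $T$, by \eqref{height}. It is above $u$ on the two faces, by \eqref{atT} and because $u$ is nonincreasing in time. By (P1),
$$
u(T+\tau,\cdot)\leq w+\eta+|p_n|\eps\leq w+2\eta .
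$$
On the other hand, \eqref{atT} implies
$$
u(T+\tau,\cdot)\geq S_\tau w-2\eta\geq w-cL\tau-2\eta=w-3\eta .
$$
Since $u(T+\tau,\cdot)=S_T\big(u(\tau,\cdot)\big)\in\RT$ and $\eta$ is arbitrary, the proof is complete.
\end{proof}

\subsection{Proof of Theorem \ref{thm:obstruction} and Corollary \ref{cor:criterion}}\label{subsec:obstruction}

Both parts of the theorem rest on the following observation. Let $H\geq0$, let $u_T=S_Tu_0$, and let $B$ be a closed ball. Then
\begin{equation}\label{well}
\min_Bu_T\geq\mu-TH(0),\qquad\text{where}\quad\mu:=\min\Big\{\min_Bu_0,\ \min_{\partial B}u_T\Big\}.
\end{equation}
Indeed, $u$ is nonincreasing in time, so $u\geq\mu$ on the parabolic boundary of $(0,T)\times B$, and we can compare $u$ with $\mu-tH(0)$.

\begin{proof}[Proof of Theorem \ref{thm:obstruction}]
(i) Replacing $H$ by $H-b_1\cdot p+C$, we may assume that $b_1=0$ and $C=0$. Then $H\geq0$ and $H(p)\geq b\cdot p$. By (P2), the second inequality gives $u_T(x+Tb)\leq u_0(x)$. Hence $\min_Bu_0\geq\min_{B+Tb}u_T$, and \eqref{obstruction} follows from \eqref{well}.

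Inequality \eqref{obstruction} passes to locally uniform limits. If $\lambda$ is large, it fails for the function $\lambda|x|$ and the ball $B=\overline{B(0,T|b|/2)}$.

(ii) We may assume \eqref{normal}. Choose $P$ with $H(P)>0$, and a locally finite set $X\subset\R^N$ such that $\dist(x,X)\to0$ as $|x|\to\infty$. Every point of $X$ is a strict local minimum of
$$
w(x):=P\cdot x+(|P|+1)\dist(x,X).
$$
Suppose that $w=S_Tu_0$ with $u_0$ Lipschitz. Applying \eqref{well} to small balls centered at points of $X$, we get $u_0\leq w$ on $X$. Since $u_0\geq w$, it follows that $u_0(x)=P\cdot x$ on $X$, and hence $u_0(x)-P\cdot x\to0$ as $|x|\to\infty$. By stability, applied to the translates of the solution, $w(x)-P\cdot x\to-TH(P)<0$. This contradicts the definition of $w$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:criterion}]
The convex function $H^{**}$ is finite. If it is not affine, it has two affine minorants with different slopes, and Theorem \ref{thm:obstruction}(i) applies.

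Assume that $H^{**}$ is affine. In the case $H(p)=h(\|p\|)$ it is even, hence constant. Subtracting it from $H$, we may assume in both cases that $H\geq0=H^{**}$. If \eqref{slow} failed for some $e$, there would exist $b,C>0$ with $H(re)\geq br-C$ for all $r\geq0$. Then $H(p)\geq b\,e\,p-C$ for all $p$ if $N=1$, and $H(p)\geq b\|p\|/\|e\|-C$ in the other case. Both are incompatible with $H^{**}=0$. So \eqref{slow} holds and Theorem \ref{thm:density} applies.
\end{proof}

\begin{remark}\label{rmk:example}
Let $N=1$ and $H(p)=p^2\sin^2p$. This function satisfies \eqref{slow} and \eqref{normal}, and $H^{**}=0$, but $\RT$ is not dense. To see this, suppose that a solution $u$ satisfies $|u(T,\cdot)-8\lambda\dist(\cdot,\Z)|\leq\lambda$ for some $\lambda>0$. By \eqref{well}, each interval $(j-\frac12,j+\frac12)$ contains a point $y_j$ such that $u(t,y_j)\leq\lambda$ for all $t\geq0$. In particular, $u$ is bounded above.

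Let $s_k:=(2^k+\frac12)\pi$, so that $H(s_k)=s_k^2$. If $u(t_1,\cdot)\leq\lambda+2s_{k+1}$, we compare $u$ on each $[y_j,y_{j+1}]$ with
$$
\lambda+2s_{k+1}+s_k(x-y_j)-s_k^2(t-t_1),
$$
and find that $u\leq\lambda+2s_k$ at time $t_1+2s_{k+1}/s_k^2$. Choose $k_0$ with $\sum_{k\geq k_0}2s_{k+1}/s_k^2\leq T$. Iterating downwards from a large $k$, we obtain $u(T,\cdot)\leq\lambda+2s_{k_0}$. Since $u(T,\frac12)\geq3\lambda$, this is impossible for $\lambda>s_{k_0}$.
\end{remark}

\subsection{Proof of Theorem \ref{thm:cost}}\label{subsec:cost}

The induction of subsection \ref{subsec:density} uses many scales and gives no rate. For the Hamiltonians of Theorem \ref{thm:cost} one scale is enough, because the walls can be bent along the level sets of the target. We first need to smooth these sets in a uniform way. Signed distances are taken negative inside.

\begin{lemma}\label{lem:smooth}
There exists $\kappa=\kappa(N)\in(0,\frac14]$ such that every $A\subset\R^N$ is contained in a closed set $\Omega\subset\{\dist(\cdot,A)\leq1\}$ for which the signed distance $d$ to $\partial\Omega$ is smooth in the (possibly empty) set $\{|d|<\kappa\}$.
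\end{lemma}

\begin{proof}
Let $Z$ be a lattice such that every point is within distance $\frac14$ of $Z$. Let $\varphi\geq0$ be smooth, supported in $B(0,\frac12)$ and equal to $1$ in $B(0,\frac14)$. For $J\subset Z$, put $f_J:=\sum_{y\in J}\varphi(\cdot-y)$.

By Sard's theorem, the finitely many functions $f_J$ with $J\subset Z\cap B(0,2)$ have a common regular value $\theta\in(0,1)$. Their level sets $\{f_J=\theta\}$ are compact smooth hypersurfaces, so they have tubular neighbourhoods of a common radius $\kappa\leq\frac14$.

Given $A$, take $J:=\{y\in Z:\dist(y,A)\leq\frac14\}$ and $\Omega:=\{f_J\geq\theta\}$. The two inclusions are clear. For $y\in Z$, the function $f_J$ coincides in $B(y,1)$ with a translate of one of the finitely many functions above. Hence $d$ is smooth in $\{|d|<\kappa\}\cap B(y,\frac12)$, and these balls cover $\R^N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cost}]
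Set $r:=Th(M)/M>0$. The assumptions imply that $h$ is nondecreasing and that $h(\theta M)\geq\theta h(M)$ for $\theta\in[0,1]$.

\smallskip
\emph{Lower bound.} Let $\Lip(u_0)\leq M$ and $|S_Tu_0(x)-|x||\leq\eta$ for all $x$. Since $H(p)\geq\frac rT|p|$ for $|p|\leq M$, property (P2) and the Hopf-Lax formula for $\frac rT|p|$ give
$$
S_Tu_0(x)\leq u_0(y)\qquad\text{whenever }|x-y|\leq r .
$$
For each $y$ there is such an $x$ with $|x|\geq r$, so $u_0\geq r-\eta$ in $\R^N$. As constants are solutions, $\eta\geq S_Tu_0(0)\geq r-\eta$. Thus $E_T(M)\geq r/2$.

\smallskip
\emph{Upper bound.} Let $\gamma:=6r/\kappa$ and $M\geq6/\kappa$, so that $\gamma/M\leq r$ and $3r\leq\gamma/8$. For $t\in[0,T]$, define
$$
U(t,y):=\begin{cases}
\big(\gamma+h(M)(T-t)+My\big)_+ & \text{if } y\leq0,\\[2pt]
\gamma+\big(h(M)(T-t)-My\big)_+ & \text{if } y\geq0.
\end{cases}
$$
This is a viscosity solution of $\partial_tU+h(|\partial_yU|)=0$ for $t<T$. Indeed, each affine piece is a solution. At the concave kink $y=0$ the superdifferentials are $(-h(M),s)$ with $|s|\leq M$, and $h(|s|)\leq h(M)$. At the two convex kinks the subdifferentials are $\theta(-h(M),\pm M)$ with $\theta\in[0,1]$, and $h(\theta M)\geq\theta h(M)$. Moreover,
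$$
U=0\ \text{ for }y\leq-2r,\qquad U=\gamma\ \text{ for }y\geq r,\qquad0\leq U(T,\cdot)\leq\gamma .
$$

Let $\Lip(w)\leq1$. Lemma \ref{lem:smooth}, rescaled by the factor $\gamma/2$, provides closed sets $\Omega_k$, $k\in\Z$, with
$$
\{w\leq k\gamma\}\subset\Omega_k\subset\{w\leq k\gamma+\gamma/2\},
$$
whose signed distances $d_k$ are smooth in the tubes $\mathcal N_k:=\{|d_k|<3r\}$. On $\partial\Omega_k$ we have $k\gamma\leq w\leq k\gamma+\gamma/2$, and therefore
\begin{equation}\label{tube}
k\gamma-\gamma/8\leq w\leq k\gamma+5\gamma/8\qquad\text{in }\mathcal N_k .
\end{equation}
Hence the tubes are disjoint and locally finite in number, and $\mathcal N_k\subset\Omega_{k+1}\setminus\Omega_{k-1}$. Define
$$
u(t,x):=\begin{cases}
k\gamma+U(t,d_k(x)) & \text{if } x\in\mathcal N_k,\\[2pt]
k\gamma & \text{if } x\in\Omega_k\setminus\Omega_{k-1}\text{ and $x$ lies in no tube.}
\end{cases}
$$
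The formulas match, and $u$ is locally constant near the boundary of each tube. Since $d_k$ is smooth and $|\nabla d_k|=1$ in $\mathcal N_k$, the function $u$ is a solution for $H$ in $(0,T)\times\R^N$, with $\Lip(u(0,\cdot))\leq M$.

In $\Omega_k\setminus\Omega_{k-1}$ we have $|w-k\gamma|\leq\gamma$. Together with \eqref{tube}, this gives $|u(T,\cdot)-w|\leq2\gamma$ everywhere. The theorem follows with $C_N:=12/\kappa$.
\end{proof}

\section{Scalar conservation laws}\label{sec:SCL}

To prove Theorem \ref{thm:SCL} we first sharpen the construction in dimension one, so that the error is comparable to the distance between the walls. This gives approximations whose derivatives are bounded in $L^1$. We then let them evolve a little longer, and adapt the compensated compactness argument of Tartar \cite{Tartar} to exclude concentrations as well as oscillations.

\begin{proof}[Proof of Theorem \ref{thm:SCL}]
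The function $H^{**}$ is bounded below, so it is affine only if it is constant. Convergence in $L^1_{\rm loc}$ implies locally uniform convergence of the primitives vanishing at $0$. The necessity of the condition thus follows from Theorem \ref{thm:obstruction}(i).

Assume now that $H^{**}$ is constant. Adding constants to $v$ and to $H$, we may assume \eqref{normal}, and \eqref{slow} holds by the proof of Corollary \ref{cor:criterion}. It is enough to approximate $w'$, where $w$ is smooth and periodic of some period $\ell$, because these derivatives are dense in $L^1_{\rm loc}(\R)$. Let $L>0$ be a Lipschitz constant for $w$, and set $\mathbb T:=\R/\ell\Z$.

\smallskip
\emph{Step 1: approximation with bounded variation.} Let $\eps:=\ell/n$, and let $A$, $W$ and $a$ be given by Lemma \ref{lem:walls} with $h=H$ and $K=3L\eps$. Let $u$ be the solution with initial condition $w+W(0,\cdot)$. We claim that
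\begin{equation}\label{fine}
w-L\eps\leq u(T,\cdot)\leq w+4L\eps .
\end{equation}
At the endpoints of $I_j:=[j\eps,(j+1)\eps]$ we have $W=0$ and $u\leq w$ for $t\in[0,T]$. By (P1), $u\leq W+\max_{I_j}w$ in $[0,T]\times I_j$, which gives the upper bound.

For the lower bound, let $t^*\in[0,T]$ be the largest time such that $u\geq w$ on $[0,t^*]\times(a+\eps\Z)$. Comparing $u$ with a constant between consecutive points of $a+\eps\Z$, we get $u\geq w-L\eps$ in $[0,t^*]\times\R$. By comparison in $I_j$, it follows that
$$
u\geq W+\min_{I_j}w-L\eps\geq W+w-2L\eps\qquad\text{in }[0,t^*]\times I_j .
$$
Hence $u\geq w+L\eps$ on $[0,t^*]\times(a+\eps\Z)$. Since $u$ is Lipschitz, $t^*=T$, and \eqref{fine} is proved.

We have $A\eps/2\geq K$, so $A>L$. Therefore $\mathbb T$ splits into $2n$ arcs on each of which $u(0,\cdot)$ is monotone. The same is then true for $u(T,\cdot)$, with at most $2n$ arcs. Indeed, for viscous approximations with smooth flux and smooth data, the number of sign changes of $\partial_xu$ does not increase in time \cite{Angenent}, and the property is preserved under uniform limits. By \eqref{fine},
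\begin{equation}\label{TV}
\int_{\mathbb T}|\partial_xu(T,x)|\,dx\leq\int_{\mathbb T}|w'|\,dx+2n\cdot5L\eps\leq11L\ell .
\end{equation}

\smallskip
\emph{Step 2: an identity in the limit.} In $Q:=(0,1)\times\mathbb T$, set
$$
u_n(t,\cdot):=u(T+t,\cdot),\qquad U(t,\cdot):=S_tw,\qquad v_n:=\partial_xu_n,\qquad V:=\partial_xU .
$$
By \eqref{fine}, $u_n\to U$ uniformly. By \eqref{TV}, $v_n(t,\cdot)$ is bounded in $L^1(\mathbb T)$, uniformly in $n$ and $t$. For $k_1<k_2$, consider the bounded continuous functions
$$
\Phi(v):=\int_{k_1}^{k_2}\mathbf 1_{\{v>\xi\}}\,d\xi,\qquad\Psi(v):=\int_{k_1}^{k_2}\mathbf 1_{\{v>\xi\}}H'(\xi)\,d\xi .
$$
Up to constants, $(\Phi,\Psi)$ is half the difference of the Kruzhkov entropy pairs of levels $k_1$ and $k_2$. The dissipation measure of level $k$ has mass at most $\|v_n(0,\cdot)-k\|_{L^1(\mathbb T)}$. Hence $\partial_t\Phi(v_n)+\partial_x\Psi(v_n)$ is a bounded sequence of measures in $Q$. We test it with the Lipschitz function $\varphi\,(u_n-U)$, where $\varphi\in C_c^\infty(Q)$. Since $\partial_t(u_n-U)=H(V)-H(v_n)$ almost everywhere, we obtain
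\begin{equation}\label{divcurl}
\iint_Q\varphi\,\Big[(v_n-V)\Psi(v_n)-\big(H(v_n)-H(V)\big)\Phi(v_n)\Big]\,dt\,dx\longrightarrow0 .
\end{equation}

Being uniformly continuous, $H$ has at most linear growth. Along a subsequence, $v_n$ generates a Young measure $\nu=\nu_{t,x}$, made of probability measures with finite first moment, and
$$
(v_n)_+\rightharpoonup\langle\nu,v_+\rangle\,dt\,dx+\lambda,\qquad H\big((v_n)_+\big)\rightharpoonup\langle\nu,H(v_+)\rangle\,dt\,dx+\beta
$$
for some nonnegative measures $\lambda$ and $\beta$ in $Q$. The functions $v\Psi(v)-\Psi(k_2)v_+$ and $H(v)\Phi(v)-\Phi(k_2)H(v_+)$ are bounded and continuous, and $V\in L^\infty(Q)$. Therefore \eqref{divcurl} becomes
\begin{equation}\label{identity}
\big\langle\nu,(v-V)\Psi-(H-H(V))\Phi\big\rangle\,dt\,dx+\big(H(k_2)-H(k_1)\big)\lambda-(k_2-k_1)\beta=0 .
\end{equation}

\smallskip
\emph{Step 3: strong convergence.} The singular parts of $\lambda$ and $\beta$ satisfy $(H(k_2)-H(k_1))\lambda^s=(k_2-k_1)\beta^s$ for all $k_1<k_2$. As $H$ is not affine, both vanish, and we identify $\lambda$ and $\beta$ with their densities.

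At almost every point of $Q$, the densities satisfy \eqref{identity} for all rational $k_1<k_2$. Fix such a point, and set
$$
f(\xi):=\lambda+\int_{\{v>\xi\}}(v-V)\,d\nu(v),\qquad g(\xi):=\beta+\int_{\{v>\xi\}}\big(H(v)-H(V)\big)\,d\nu(v).
$$
By Fubini's theorem, \eqref{identity} says that $g=fH'$ almost everywhere. The functions $f$ and $g$ have bounded variation, with $df=-(\xi-V)\,d\nu$ and $dg=-(H(\xi)-H(V))\,d\nu$. Consequently, the distributional derivative of
$$
F(\xi):=\big(H(\xi)-H(V)\big)f(\xi)-(\xi-V)\,g(\xi)
$$
is $fH'-g=0$. Since $F(\xi)\to0$ as $\xi\to V$, we get $F=0$ almost everywhere, that is,
$$
f(\xi)\,\big[H(\xi)-H(V)-(\xi-V)H'(\xi)\big]=0\qquad\text{for a.e. }\xi .
$$
The function $f$ is nonnegative and nonincreasing on $(V,\infty)$. If $f(\xi_0)>0$ for some $\xi_0>V$, the quotient $(H(\xi)-H(V))/(\xi-V)$ would be constant on $(V,\xi_0)$, and $H$ would be affine there. Hence $f=0$ on $(V,\infty)$, which means that $\lambda=0$ and $\nu((V,\infty))=0$.

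Since $(v-V)_+-v_+$ is bounded, we deduce that
$$
(v_n-V)_+\rightharpoonup\langle\nu,(v-V)_+\rangle+\lambda=0 .
$$
The function $v_n(t,\cdot)-V(t,\cdot)$ has zero mean on $\mathbb T$, so $v_n\to V$ in $L^1_{\rm loc}(Q)$. Along a subsequence, $v_n(t,\cdot)\to V(t,\cdot)$ in $L^1(\mathbb T)$ for almost every $t\in(0,1)$. Each $v_n(t,\cdot)$ belongs to $\mathcal R^{SCL}_{T+t}\subset\RT^{SCL}$, and $V(t,\cdot)\to w'$ in $L^1(\mathbb T)$ as $t\to0$. Thus $w'$ lies in the closure of $\RT^{SCL}$.
\end{proof}

\section{Conclusions and open questions}\label{sec:conclusions}

We have seen that nonlinearity alone does not prevent the approximate controllability of \eqref{HJ} from the initial condition. In the family \eqref{power}, the level set equation studied in \cite{EZ2} is the threshold. Below it, every Lipschitz target can be approached, at the cost given by Theorem \ref{thm:cost}, although not every target can be reached. For the one-dimensional and radial Hamiltonians of Corollary \ref{cor:criterion}, the only obstruction to density is a non-affine convex function lying below $H$.

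\textbf{Open questions.} Our results leave two cases undecided.
\begin{enumerate}
\item Does Corollary \ref{cor:criterion} hold for $N\geq2$ without any symmetry? Condition \eqref{slow} is stronger than the constancy of $H^{**}$. For example, $H(p)=\min\{|p_1|,|p_2|\}$ is covered neither by Theorem \ref{thm:density} nor by Theorem \ref{thm:obstruction}(i).
\item Is $\RT$ dense for every uniformly continuous $H$ with $H(p)=o(|p|)$? We used the lower bound on $H$ to keep control of the valleys, and the proof does not apply to $H(p)=\operatorname{sgn}(p)\sqrt{|p|}$.
\end{enumerate}

\end{document}
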